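\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{\LARGE \bf Communication-Free Coverage of Arbitrary Networks\\ at a Fixed Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the coverage of an unknown graph by anonymous mobile agents that exchange no messages. An agent sees the graph within its sensing range, together with one bit that tells whether another agent is in that range. The known learning rule for this model is optimal when its noise tends to zero on a fixed graph. We show that the noise need not depend on the graph at all. For every $\eta>0$, we give one time-invariant rule whose limiting expected coverage is within $\eta n$ of the optimum on every connected graph with $n$ nodes, for every team of at most $n$ agents. The rule needs no bound on the size or the degrees of the graph, and its memory depends on the graph only through the sizes of nearby sensing regions. Its limiting distribution has a product form, although the agents disturb each other's measurements. The guarantee is asymptotic in time. We also show that it cannot be made purely multiplicative: for every $\alpha>0$, there is a degree bound under which no finite-memory rule with rational transition probabilities guarantees a fraction $\alpha$ of the optimum to a single agent with unit range.
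\end{abstract}

\section{Introduction}

Teams of mobile devices are often asked to monitor a network about which they know nothing in advance. A main reason for giving such a team a decentralized controller is scalability. The same program should work on a small network and on a very large one, without being tuned to either. This paper asks whether near-optimal coverage is possible in this sense when the agents cannot communicate.

One family of coverage controllers improves the agent positions by local descent (e.g., \cite{Cortes04}), and constant-factor guarantees are available for some of them when the agents communicate (e.g., \cite{Sadeghi23}). Another family treats coverage as a game (e.g., \cite{Zhu13,Yasin13}). Suitable utilities make every equilibrium a $(1-1/e)$-approximation \cite{Gairing09,Ramaswamy17}, and log-linear learning selects the maximizers of a potential as its noise vanishes \cite{Blume93,Marden12}. Quantitative results include finite-time bounds for a given potential game \cite{Maddux24} and size-independent bounds for coordination games on amenable networks \cite{Hutchcroft26}. These learning rules require an agent to observe its utility or the actions that determine it.

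The closest work is that of Yaz{\i}c{\i}o\u{g}lu, Egerstedt, and Shamma \cite{YES}, whose model we adopt. There, an agent cannot observe its utility, since it may share nodes with agents that it does not sense. In their communication-free coverage maximization (CFCM) algorithm, an agent occasionally walks around to estimate the utility. Their main theorem states that the stochastically stable states maximize coverage if the experiments are rare enough relative to a parameter of the graph. In that theorem the graph is fixed first, and the noise $\epsilon$ then tends to zero. A deployed controller faces the opposite order: $\epsilon$ is fixed, and the network is arbitrary.

In this paper, we solve the problem in the second order. We present a rule with one parameter $\epsilon$, which we call claim-and-patrol (CAP). Let $\beta=\ln(1/\epsilon)$, and let $\phi^*$ be the largest number of nodes that $m\le n$ agents can cover in a connected graph with $n$ nodes. For $\epsilon\le 1/3$, the limiting probability that CAP falls short of $\phi^*$ by $y$ or more nodes is at most
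\begin{equation}\label{intro}
(15\beta)^{\phi^*}\,(33n/m)^m\,\epsilon^{y}.
\end{equation}
Hence the expected loss is $O(n\ln\beta/\beta)$, with an absolute constant. When $m/n$ is bounded below, the loss is an arbitrarily small fraction of $\phi^*$ for small $\epsilon$. Letting $\epsilon\to0$ on a fixed graph gives exact optimality, now without a graph-dependent parameter. To our knowledge, this is the first near-optimality guarantee in this model that holds uniformly over graphs. We also show that CFCM with depth-first experiments has no such guarantee, and that some dependence on $n/m$ is unavoidable for finite-memory rules.

Several ingredients have precedents. CAP exchanges claims on nodes by heat-bath updates of a hard-core model, as carrier-sense scheduling algorithms do for wireless links. Product-form distributions are known for such algorithms in the presence of collisions, either through a synchronized control phase \cite{Ni12} or under the assumption that conflicting links hear each other \cite{Jiang11}. Neither is available here. Our distribution resembles the multicomponent Widom--Rowlinson model \cite{Runnels74}, in which only particles of the same type may overlap. Agents without claims relocate by the Metropolis--Hastings rule \cite{Hastings70}. The impossibility proof uses covering graphs, in the tradition of \cite{Angluin80} and of traps for finite automata (e.g., \cite{Fraigniaud05}).

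The paper is arranged as follows. Section \ref{problem} states the problem. Section \ref{cap} gives the algorithm and its limiting distribution. Section \ref{maxim} proves (\ref{intro}). Section \ref{sparse} proves the impossibility result, and Section \ref{concl} concludes.

\section{Distributed Graph Coverage}\label{problem}

This section fixes the notation and the model, and it explains why a new algorithm is needed.

\subsection{Graph Theory Concepts}

Let $\mathcal G=(V,E)$ be a finite, simple, connected graph with $n$ nodes and distance $d$. Fix an integer sensing range $\delta\ge1$. The \emph{ball} of $v$ and its size are
\[
B(v)=\{v'\mid d(v,v')\le\delta\},\qquad b(v)=|B(v)|.
\]
The largest ball size near a node $a$ is denoted by
\[
D_k(a)=\max\{b(v)\mid d(a,v)\le k\delta\}.
\]
Nodes $u$ and $v$ are \emph{twins} if $B(u)=B(v)$. In particular, every node is its own twin. For a class $T$ of twins, $B(T)$ denotes the common ball. If $a\in B(T)$, then $T\subseteq B(a)$. Otherwise, $T\cap B(a)=\emptyset$.

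\subsection{Problem Formulation}

There are $m$ identical agents, where $1\le m\le n$. At time $t\in\{0,1,\dots\}$, agent $i$ is at a node $p_i(t)$. In one step it stays or moves to an adjacent node, and several agents may share a node. The number of covered nodes is
\[
\phi(t)=\Big|\bigcup_{i=1}^m B(p_i(t))\Big|,
\]
and $\phi^*$ is its maximum over all placements. Note that $m\le\phi^*\le n$.

Agent $i$ senses the subgraph induced by $B(p_i(t))$ and one bit, which equals $1$ if and only if another agent is in $B(p_i(t))$. Nodes have no names and cannot be marked. The edges at each node carry arbitrary local port numbers, which are visible in the sensed subgraph, so an agent can retrace its steps. Agents have private randomness and no identifiers. They may be switched on at different finite times, and they stay still until then.

\begin{definition}[$\eta$-Efficient Rule]
A rule is $\eta$-efficient if the long-run time average of $\mathbb E[\phi(t)]$ is at least $\phi^*-\eta n$ for every connected graph, every $1\le m\le n$, and every initial placement.
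\end{definition}

\subsection{Solution Approach}

We first recall CFCM \cite{YES}. A stationary agent based at $a^1$ starts an experiment with probability $\epsilon^r$ per step. It picks $a^2$ uniformly among $a^1$ and its neighbors, and it follows a path through $B(a^1)\cup B(a^2)$, sampling its bit once at each node. Let $\hat U^j$ be the number of zeros sampled in $B(a^j)$. The new base is $a^j$ with probability proportional to $\epsilon^{-\hat U^j}$.

\begin{prop}\label{cfcm}
Let $\delta=1$. Suppose that every experiment path stays in $B(a^1)\cup B(a^2)$ and has at most $K|B(a^1)\cup B(a^2)|$ entries for a constant $K$, as a depth-first path does. For all $\epsilon,\eta\in(0,1)$, there is a connected graph with $m=n/3$ and $\phi^*=n$ on which the long-run average coverage of CFCM is below $\eta n$ for every $r>0$.
\end{prop}

\begin{proof}
Take $k\ge2$ disjoint paths with nodes at depths $0,\dots,h-1$, where $3$ divides $h$, and join the nodes of depth $0$ into a clique. Then $n=kh$, and $n/3$ agents can cover all nodes.

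Follow one agent, and call a stationary interval together with the next experiment a cycle. The following bounds hold given the past, whatever the other agents do. A cycle based in the clique moves the base out with probability at most $1/k$. A cycle based outside proposes the inward neighbor with probability at least $1/3$. In that case $\hat U^1-\hat U^2\le1$, so the proposal is accepted with probability at least $\epsilon/2$. Thus a stay outside lasts at most $M=h(6/\epsilon)^h$ cycles in expectation.

The mean duration of a cycle is at least $\epsilon^{-r}+k$ in the clique and at most $\epsilon^{-r}+K(k+2)$ outside. Hence the base is outside for a long-run fraction of time at most $3KM/k$. An agent based in the clique covers only depths $0$ to $3$, and any agent covers at most three deeper nodes. The average coverage is therefore at most $n(4/h+3KM/k)$. Choose $h$ large, and then $k$ large.
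\end{proof}

This example exploits large degrees. A second difficulty is present even when the degrees are bounded. At a fixed $\epsilon$, the number of simultaneous experiments grows with $m$, and they corrupt each other's estimates. The resistance-tree analysis of \cite{YES} discards these events in the limit $\epsilon\to0$, so it gives no control over their cumulative effect in a large network.

We design the algorithm so that interference can be accounted for exactly. Agents do not estimate utilities. They hold \emph{claims} on nodes, and an agent must pass the same test to give up a claim as to acquire it. A false alarm therefore blocks both directions equally. Tests follow private periodic schedules, so two agents can overlook each other's claims only if their schedules coincide. This relation does not change while they hold claims. As a result, missed detections become a static feature of the limiting distribution, and their cost can be bounded by counting.

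\section{Communication-Free Learning at Fixed Noise}\label{cap}

\subsection{CAP Algorithm}

Fix $\epsilon\in(0,1/3]$, and let
\[
\lambda=1/\epsilon,\quad \beta=\ln\lambda,\quad \rho=2\delta+1,\quad w=3\rho .
\]
Let $Q$ be the least power of two with $Q\ge16\lambda$. Since $D(2D+6)\le 8^D$, we have
\begin{equation}\label{key}
D(2D+6)(1+\lambda)^D\le Q^D,\qquad D=1,2,\dots
\end{equation}

Each agent has a \emph{home} $a$ and a set of claims $C\subseteq B(a)$. It divides its own time into \emph{periods} of $L(a)$ \emph{blocks}, each of $w$ steps. The last $\ell(a)$ blocks of a period form its \emph{frame}, where
\[
L(a)=Q^{D_4(a)},\qquad \ell(a)=D_2(a)+3 .
\]
The agent's \emph{clock} $c\in\{0,\dots,wL(a)-1\}$ is the time elapsed in the current period. The algorithm uses three routines. All ties between shortest paths are broken by port numbers.

\emph{Patrol.} Order $B(a)$ by port sequences, and assign its nodes cyclically to the blocks of the period. In a block assigned to $v$, the agent spends $\rho$ steps traveling to a destination (waiting if it arrives early), $\rho$ steps there, and $\rho$ steps retracing its route. If $v\in C$, it takes a shortest path to $v$ and then a shortest path to a uniformly random node of $B(v)$. Thus it stays in $B(v)$ throughout the block. If $v\notin C$, its outward route is a lazy random walk of $\rho$ steps.

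\emph{Test of $u\in B(a)$.} The agent takes a shortest path to $u$ in the first block of the frame and returns in the last block. It watches its bit from $u$ during the $D_2(a)+1$ blocks in between. The test \emph{passes} unless the watch contains $w$ consecutive ones.

\emph{Survey of $a'\in B(a)$.} The agent enumerates the sequences $a'=v_0,v_1,\dots,v_4$ with $v_j\in B(v_{j-1})$. It follows each one from $a$ and back, reading the ball sizes. This reveals $b(a')$, $D_2(a')$, and $D_4(a')$. There are at most $D_4(a)^4$ sequences, because $v_0,\dots,v_3$ lie within distance $4\delta$ of $a$. A survey followed by a move to $a'$ thus takes at most $11\delta D_4(a)^4$ steps.

\begin{center}
\small
\begin{tabular}{|r p{7.1cm}|}
\hline
\multicolumn{2}{|l|}{\textbf{Algorithm I:} Claim-and-Patrol (CAP)}\\
\hline
1: & \textbf{initialization:} $a$ is the current node, $C=\emptyset$. Survey $a$.\\
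2: & \textbf{repeat}\\
3: & \quad \textbf{with probability} $1/L(a)$ (\emph{patrol period})\\
4: & \qquad Patrol for the whole period.\\
5: & \quad \textbf{otherwise} (\emph{ordinary period})\\
6: & \qquad Stay at $a$ until the frame.\\
7: & \qquad Pick $u\in B(a)$ uniformly and test it.\\
8: & \qquad \textbf{if} the test passes, at the end of the period set\\
 & \qquad\quad $C=C\cup\{u\}$ w.p. $\frac{\lambda}{1+\lambda}$, else $C=C\setminus\{u\}$.\\
9: & \quad \textbf{if} $C=\emptyset$, \textbf{with probability} $1/2$ (\emph{transit})\\
10: & \qquad Wait, stopping after each step w.p. $1/2$.\\
11: & \qquad Pick $a'\in B(a)$ uniformly and survey it.\\
12: & \qquad W.p. $\min\big\{1,\frac{b(a)L(a)}{b(a')L(a')}\big\}$, go to $a'$ and set $a=a'$.\\
13: & \textbf{end repeat}\\
\hline
\end{tabular}
\end{center}

The rule is time-invariant and uses no global information. If all balls have at most $D$ nodes, an agent stores $O(D\log(1/\epsilon)+\delta\log(2D))$ bits, whatever $n$ and $m$ are. It does not need to know $D$.

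\subsection{Limiting Behavior}

During a period, the \emph{state} $x_i$ of agent $i$ consists of its home, claims, clock, and period type, together with the route of its current patrol block or the target of its current test. During a transit, it consists of the home and the progress of the transit, with one waiting state for each home. An agent in a test also keeps a \emph{record}, namely its current run of ones and whether the test has already failed. Let $X_t=(x_1,\dots,x_m)$ be the joint state at time $t$. The \emph{full state}, which consists of $X_t$ and the records, is a finite Markov chain.

We compare CAP with the \emph{frozen dynamics}, in which every test is forced to fail. Under the frozen dynamics, the agents evolve independently and their claims never change.

\begin{lem}\label{single}
The frozen dynamics of one agent has an invariant measure $\nu$ with the following properties.
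\begin{enumerate}
\item The states with home $a$, claims $C$, and clock $c$ have total mass $\kappa(a,C)=\lambda^{|C|}/(wL(a))$. A fraction $1/L(a)$ of this mass belongs to patrol periods.
\item The transit states have total mass at most $n$.
\item If two states in a test of $u$ differ only in whether $u\in C$, then the one with $u\in C$ has $\lambda$ times the mass of the other.
\end{enumerate}
\end{lem}

\begin{proof}
The pairs $(a,C)$ at the starts of successive periods form a Markov chain. It stands still if $C\ne\emptyset$. If $C=\emptyset$, then the $\kappa$-weighted flow from $a$ to a different home $a'\in B(a)$ is
\[
\frac1{2w}\min\Big\{\frac1{b(a)L(a)},\frac1{b(a')L(a')}\Big\},
\]
which is symmetric in $a$ and $a'$. Hence $\kappa$ is invariant for this chain.

For a period started from $(a,C)$, consider the expected number of steps spent in a state before the next period starts. Let $\nu$ be the sum of these expectations, weighted by $\kappa(a,C)$. The invariance of $\kappa$ implies that of $\nu$. Properties 1 and 3 follow from the construction, since the period type and the target are drawn independently of $C$. A transit from $a$ has mean duration at most $2+11\delta D_4(a)^4\le wL(a)$, which gives Property 2.
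\end{proof}

From now on, we consider only agent states of positive mass. Two agents that are not in transit are \emph{coincident} if, when both clocks are advanced cyclically, there is a time at which both lie in their frames. Let
\[
U=\{u\in V\mid B(u)=V\}
\]
if $m\ge2$, and let $U=\emptyset$ if $m=1$. The nodes of $U$ are always covered, and their tests always fail.

\begin{definition}[Admissible State]
A joint state is admissible if no node of $U$ is claimed and any two agents that claim twins are coincident.
\end{definition}

For a set $A$ of joint states, define
\begin{equation}\label{weight}
W(A)=\sum_{\substack{x\in A\\ x\text{ admissible}}}\ \prod_{i=1}^m\nu(x_i).
\end{equation}
Let $\pi$ be the probability distribution proportional to $W$. The frozen dynamics preserves the claims, the homes of the agents holding claims, and the coincidences among those agents. It therefore preserves both the admissible set and its complement, and $\pi$ is invariant for it. The next two lemmas show that the real tests also preserve $\pi$.

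\begin{lem}\label{safe}
Suppose that agent $i$ begins a test of $u$ while another agent $j$, not coincident with $i$, claims a twin $v$ of $u$. Then the test fails.
\end{lem}

\begin{proof}
Agent $j$ is outside its own frame throughout the frame of $i$. Since frames end periods, $j$ stays in one period and keeps its claims. If that period is ordinary, then $j$ stays at its home $a_j\in B(v)=B(u)$, and $i$ reads only ones.

Otherwise, $j$ is patrolling. Both homes are in $B(u)$, so $b(a_j)\le D_2(a_i)$. The watch contains $D_2(a_i)$ consecutive complete blocks of $j$, and one of them is assigned to $v$. During that block $j$ stays in $B(u)$, so $i$ reads $w$ consecutive ones.
\end{proof}

Tests can overlap in complicated ways. For instance, a long test may observe another agent both before and after that agent changes its claims. We handle this by removing the tests one at a time, in the order in which they begin.

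\begin{lem}\label{invariance}
Let $X_0$ have law $\pi$, and let the tests in progress at time $0$ be recorded as failed. Then, under CAP, $X_t$ has law $\pi$ for every $t$.
\end{lem}

\begin{proof}
Fix $t$, and order the pairs $(s,i)$ with $1\le s\le t$ and $1\le i\le m$ lexicographically. Let $\mathcal P_k$ be the process in which a test begun by agent $i$ at time $s$ is forced to fail whenever $(s,i)$ is among the first $k$ pairs. Then $\mathcal P_0$ is CAP, and $\mathcal P_{mt}$ agrees with the frozen dynamics up to time $t$. It suffices to show that $X_t$ has the same law under $\mathcal P_{k-1}$ and $\mathcal P_k$.

Let $(s,i)$ be the $k$th pair. Both processes follow the frozen dynamics up to time $s$, so $X_s$ has law $\pi$. Every test in progress at time $s$ is either forced to fail or just beginning, so the records carry no further relevant information. If $i$ does not begin a test at time $s$, the processes agree. Otherwise, let $u$ be the target, let $s'$ be the last time of the frame, and let $\xi$ be the indicator of $u\in C_i$. The only difference between the processes is that $\mathcal P_{k-1}$ redraws $\xi$ after time $s'$ if the test passes.

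Let $\mathcal F$ be the history from $s$ to $s'$ with $\xi$ erased. The motion of $i$ in this interval does not depend on $\xi$, and the other agents sense only positions. Hence the conditional law of $\xi$ given $\mathcal F$ equals its conditional law given the rest of $X_s$. Moreover, $\mathcal F$ determines whether the watch of $i$ contains $w$ consecutive ones.

Suppose that it does not. Then $u\notin U$, and by Lemma \ref{safe}, every other agent that claims a twin of $u$ at time $s$ is coincident with $i$. Thus both values of $\xi$ make $X_s$ admissible. By Lemma \ref{single},
\[
\Pr[\xi=1\mid\mathcal F]=\frac{\lambda}{1+\lambda}.
\]
This is exactly the law used in line 8. The redraw therefore leaves the joint law of $(\mathcal F,\xi)$ unchanged, and the two processes have the same law afterwards.
\end{proof}

Next, we identify enough states that communicate with the initial conditions of CAP.

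\begin{definition}[Regular State]
A joint state is regular if no agent is in transit, every clock lies in $\{0,\dots,\rho-1\}$ modulo $w$, no node of $U$ is claimed, and no two agents claim twins.
\end{definition}

Regular states are admissible. Fix a node, and let $z_0$ be the full state in which all agents are waiting at that node (line 10).

\begin{lem}\label{reach}
The state $z_0$ can be reached from every full state that has no claims or has a regular joint state.
\end{lem}

\begin{proof}
All choices described below have positive probability. If there are no claims, every agent can decline all new claims, move to the fixed node by successive transits, and wait there for the others.

Now start from a regular state. It suffices to remove all claims. This is immediate for $m=1$, since every test passes, so let $m\ge2$. Let no agent enter a transit, and let no test change a claim except as specified below. All periods are multiples of $w$ steps. Hence, once in every $w$ steps, all clocks lie in $\{\rho,\dots,2\rho-1\}$ modulo $w$. At these times every patrolling agent is at its destination.

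Let $u$ be a claimed node with the smallest ball, and let $i$ claim it. Let the other agents choose only patrol periods. Once they are all patrolling, let $i$ start an ordinary period and test $u$. Consider a block of an agent $j\ne i$ assigned to a node $v$.

If $j$ claims $v$, then $b(v)\ge b(u)$ and $B(v)\ne B(u)$, so $j$ can choose a destination in $B(v)\setminus B(u)$. If $j$ does not claim $v$, it can choose any destination within distance $2\delta+1$ of its home. One of these lies outside $B(u)$: either the home itself, or a node at distance $\delta+1$ from $u$, which exists because $u\notin U$.

With these choices, $i$ reads a zero once in every $w$ steps. Its test passes, and it can drop $u$. Repeating the procedure removes all claims.
\end{proof}

\begin{theorem}\label{law}
Let all agents follow CAP on a connected graph. There is a set $\mathcal X_0$ of admissible states, containing all regular states, such that the law of $X_t$ converges to $\pi(\,\cdot\mid\mathcal X_0)$ for all initial positions and switch-on times.
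\end{theorem}

\begin{proof}
Start the full chain as in Lemma \ref{invariance}. The time averages of its laws converge to an invariant distribution $\tilde\pi$ whose marginal on joint states is $\pi$. Since the chain is finite, every full state in the support of $\tilde\pi$ is recurrent. A state in which all agents are waiting has no records and has positive $\pi$-mass, so it lies in this support. Let $\mathcal C$ be the recurrent class of $z_0$. By Lemma \ref{reach}, $\mathcal C$ contains all of these waiting states, as well as every state in the support whose joint state is regular. The class is aperiodic because $z_0$ has a self-loop.

Two full states with the same joint state can reach a common full state. Indeed, use the same random choices in both, and let every redraw leave its claim unchanged until the tests initially in progress have ended. Thus, within the support of $\tilde\pi$, membership in $\mathcal C$ depends only on the joint state. Let $\mathcal X_0$ be the set of joint states occurring in $\mathcal C$. The stationary distribution $\tilde\pi(\,\cdot\mid\mathcal C)$ then has marginal $\pi(\,\cdot\mid\mathcal X_0)$.

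Finally, an agent that is not yet switched on behaves as a waiting agent, and its initialization is the remainder of a transit with $a'=a$. Every execution of CAP therefore follows feasible transitions from a state in which all agents are waiting. It remains in $\mathcal C$, and its law converges to the stationary distribution of that class.
\end{proof}

\section{Coverage Maximization}\label{maxim}

Let $\mathcal R$ be the set of regular states. By Theorem \ref{law},
\begin{equation}\label{ratio}
\lim_{t\to\infty}\Pr[X_t\in A]\le \frac{W(A)}{W(\mathcal R)}
\end{equation}
for every set $A$ of joint states. We apply this to the set $A_y$ of states that cover at most $\phi^*-y$ nodes.

Let $\psi^*=\phi^*-|U|$. In this section, $T$ ranges over the twin classes outside $U$. For a tuple of homes $\mathbf a\in V^j$, let $N_T(\mathbf a)$ be the number of its entries in $B(T)$, and define
\[
F(\mathbf a)=\prod_T\big(1+N_T(\mathbf a)\big),\qquad Z_j=\sum_{\mathbf a\in V^j}F(\mathbf a),
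\]
with $Z_0=1$. We first show that coincident schedules are too rare to give much weight to poor configurations.

\begin{lem}\label{upper}
For every $y\ge0$,
\[
W(A_y)\le 4^m\,2^{\phi^*}\lambda^{\psi^*-y}Z_m .
\]
\end{lem}

\begin{proof}
Given an admissible state, go through the agents in order. Call an agent \emph{principal} if it is in an ordinary period before the frame and it claims no twin of a node claimed by an earlier principal agent. Let $I$ be the set of principal agents. They are at their homes, and their claims are disjoint from each other and from $U$. Hence every admissible state in $A_y$ satisfies
\begin{equation}\label{claims}
\sum_{i\in I}|C_i|\le\psi^*-y .
\end{equation}

Fix $I$ and the states of its members. The state of any other agent lies in one of three sets, and we show that each has $\nu$-mass at most $n$.

The first set consists of the transit states, for which Lemma \ref{single} gives the bound. The second consists of the states in a patrol period or in a frame. By (\ref{key}), its mass is at most
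\[
\sum_{a\in V}(1+\lambda)^{b(a)}\,\frac{\ell(a)+1}{L(a)}\le n .
\]

In the third set, the agent claims a node of a class $T$ in which some principal agent $i$ also holds a claim. This agent $i$ is determined by $T$, and the two agents are coincident by admissibility. Let $a\in B(T)$ be the home of the non-principal agent, and let $D=\min\{D_4(a),D_4(a_i)\}$. Since $d(a,a_i)\le2\delta$, each of $D_2(a)$, $D_2(a_i)$, $b(a)$, and $|B(T)|$ is at most $D$.

The shorter of the two periods has $wQ^D$ steps and divides the longer one. Coincidence restricts the difference of the clocks to at most $w(\ell(a)+\ell(a_i))$ residues modulo $wQ^D$. Thus it holds for at most a fraction $(2D+6)/Q^D$ of the clock values. By (\ref{key}), the pair $(T,a)$ contributes a mass of at most
\[
(1+\lambda)^D\,\frac{2D+6}{Q^D}\le\frac1D\le\frac1{|B(T)|}.
\]
Summing over $a\in B(T)$ and over $T$ gives at most $n$.

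It remains to sum over the states of the principal agents. For given homes $\mathbf a\in V^I$, the number of ways to choose their claims is at most
\[
\prod_T\Big(1+N_T(\mathbf a)\big(2^{|T|}-1\big)\Big)\le 2^{\phi^*}F(\mathbf a),
\]
because the classes with $N_T(\mathbf a)\ge1$ contain at most $\phi^*$ nodes in total. By Lemma \ref{single}, each choice satisfying (\ref{claims}) has mass at most $\lambda^{\psi^*-y}$. Therefore,
\[
W(A_y)\le 2^{\phi^*}\lambda^{\psi^*-y}\sum_I(3n)^{m-|I|}Z_{|I|}.
\]
Appending entries to $\mathbf a$ cannot decrease $F$, so $n^{m-j}Z_j\le Z_m$. The result follows from $\sum_I3^{m-|I|}=4^m$.
\end{proof}

The quantity $Z_m$ counts the ways of distributing claims among the agents, and it can be very large in a dense graph. To obtain a bound free of the degrees, we show that a small part of the team already accounts for most of this count. The rest of the team can then be placed optimally. Let
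\[
k=\lfloor m/\beta\rfloor .
\]
Since $\beta>1$, we have $k<m$.

\begin{lem}\label{thin}
$Z_m\le n^{m-k}(e\beta)^{\phi^*}Z_k$.
\end{lem}

\begin{proof}
Let $1\le j\le m$ and $\mathbf a\in V^j$, and let $\mathbf a_{-i}$ be $\mathbf a$ without its $i$th entry. Writing $N_T=N_T(\mathbf a)$, we have
\[
\sum_{i=1}^j\ln\frac{F(\mathbf a)}{F(\mathbf a_{-i})}
=\sum_{T:N_T\ge1}N_T\ln\Big(1+\frac1{N_T}\Big)\le\phi^* .
\]
The inequality of arithmetic and geometric means gives
\[
F(\mathbf a)\le e^{\phi^*/j}\,\frac1j\sum_{i=1}^jF(\mathbf a_{-i}).
\]
Summing over $\mathbf a$ yields $Z_j\le ne^{\phi^*/j}Z_{j-1}$. Multiply these inequalities for $k<j\le m$, and use
\[
\sum_{j=k+1}^m\frac1j\le1+\ln\frac m{k+1}\le1+\ln\beta. \qedhere
\]
\end{proof}

\begin{lem}\label{lower}
$W(\mathcal R)\ge3^{-m}(m-k)!\,e^{-\phi^*}\lambda^{\psi^*}Z_k$.
\end{lem}

\begin{proof}
Regularity allows one third of the clock values of each agent, and at most one claimant in each twin class. By Lemma \ref{single},
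\begin{equation}\label{regular}
W(\mathcal R)=3^{-m}\!\sum_{\mathbf a\in V^m}\prod_T\Big(1+N_T(\mathbf a)\big((1+\lambda)^{|T|}-1\big)\Big).
\end{equation}
Since $m\le n$, some optimal placement uses $m$ distinct nodes. Assign each covered node outside $U$ to one of these nodes that covers it, and discard the $k$ nodes with the fewest assignments. The remaining set $O$ has $m-k$ nodes and covers at least $\psi^*-\phi^*/\beta$ nodes outside $U$.

In (\ref{regular}), keep only the tuples that consist of an arbitrary $\mathbf a'\in V^k$ followed by an ordering of $O$. The factor of a class $T$ is at least $1+N_T(\mathbf a')$. If $O$ covers $T$, then $N_T(\mathbf a)\ge 1+N_T(\mathbf a')$, and the factor is at least $(1+N_T(\mathbf a'))\lambda^{|T|}$. Hence
\[
W(\mathcal R)\ge3^{-m}(m-k)!\,\lambda^{\psi^*-\phi^*/\beta}Z_k .
\]
Finally, $\lambda^{1/\beta}=e$.
\end{proof}

\begin{theorem}\label{main}
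Let $\mathcal G$ be any connected graph with $n$ nodes, and let $\delta\ge1$. Let $m\le n$ agents follow CAP with $\epsilon\in(0,1/3]$, and let $\beta=\ln(1/\epsilon)$. For all initial positions and switch-on times, and every $y\ge0$,
\begin{equation}\label{tail}
\lim_{t\to\infty}\Pr[\phi(t)\le\phi^*-y]\le(15\beta)^{\phi^*}\Big(\frac{33n}m\Big)^m\epsilon^y .
\end{equation}
Moreover,
\begin{equation}\label{mean}
\lim_{t\to\infty}\mathbb E[\phi^*-\phi(t)]\le\frac{\phi^*\ln(15\beta)+m\ln\frac{33n}m+1}{\beta}.
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{ratio}) and Lemmas \ref{upper}--\ref{lower}, the limit in (\ref{tail}) is at most
\[
12^m\,(2e^2\beta)^{\phi^*}\,\frac{n^{m-k}}{(m-k)!}\,\epsilon^y .
\]
The sequence $n^j/j!$ is nondecreasing for $j\le n$, so the fraction is at most $n^m/m!\le(en/m)^m$. Since $12e<33$ and $2e^2<15$, we obtain (\ref{tail}). For $M\ge1$,
\[
\int_0^\infty\min\{1,Me^{-\beta y}\}\,dy=\frac{1+\ln M}\beta ,
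\]
so integrating (\ref{tail}) gives (\ref{mean}).
\end{proof}

\begin{cor}\label{uniform}
In the setting of Theorem \ref{main}, the following hold.
\begin{enumerate}
\item If $1+\ln(495\beta)\le\eta\beta$, then CAP is $\eta$-efficient, and the limiting probability of losing $\eta n$ or more nodes is at most $e^{-n}$.
\item If $m\ge\alpha n$ and $1+\ln(495\beta/\alpha)\le\eta\beta$ for some $\alpha>0$, then the limiting expected coverage is at least $(1-\eta)\phi^*$.
\item For a fixed graph and team, the limiting probability of maximum coverage tends to $1$ as $\epsilon\to0$.
\end{enumerate}
\end{cor}

\begin{proof}
For the first statement, use $\phi^*\le n$ and $(33n/m)^m\le33^n$ in (\ref{tail}) and (\ref{mean}). For the second, use $1\le m\le\phi^*$ in (\ref{mean}). For the third, take $y=1$ in (\ref{tail}).
\end{proof}

The condition in the first statement involves only $\epsilon$ and $\eta$, and it holds for all sufficiently small $\epsilon$. One choice of $\epsilon$ therefore serves all networks. For comparison, suppose that the agents knew their exact utilities, could jump to any node, and updated one at a time. Log-linear learning would then have a limiting distribution proportional to $\epsilon^{-\phi}$ \cite{Blume93}, and counting placements would bound the tail by $(en/m)^m\epsilon^y$. Theorem \ref{main} matches this bound up to a constant factor per agent and the factor $(15\beta)^{\phi^*}$.

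These results concern the limit in time, and a general polynomial-time version should not be expected. Suppose that, for every $\eta$, an expected loss of $\eta n$ were reached in polynomially many steps on graphs of maximum degree three, with $\delta=1$. Dominating sets of such graphs have at least $n/4$ nodes. Trying all $m$ and adding the uncovered nodes would thus give a randomized approximation scheme for the minimum dominating set. That problem is APX-hard on these graphs \cite{Alimonti00}, so this would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{A Limitation for Sparse Teams}\label{sparse}

The bound (\ref{mean}) becomes weak relative to $\phi^*$ when $n/m$ is very large. We now show that no finite-memory rule can avoid such a dependence altogether. Throughout this section, $m=\delta=1$.

A \emph{finite rule} for graphs of maximum degree at most $\Delta$ has a finite set $S$ of internal states and a fixed initial state. It chooses its next state and move with rational probabilities that depend on the current state and the sensed subgraph. It thus induces a Markov chain on $S\times V$. Its \emph{value} on a graph with a given starting node is the long-run time average of $\mathbb E[\phi(t)]$. For rational $\epsilon$, CAP is a finite rule under every degree bound.

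We use the following construction. Let $H$ be a connected triangle-free graph, let $o$ be a node of $H$, and let $k\ge1$. Assign integers $g(v,v')=-g(v',v)$ to the oriented edges. The graph $H_N$ has the nodes $(v,z)$, where $v\in V(H)$ and the \emph{level} $z$ lies in $\mathbb Z_N$. It joins $(v,z)$ to $(v',z+g(v,v'))$, with the ports of the edge $(v,v')$. The graph $G_N$ is obtained by attaching $k$ leaves to $\tilde o=(o,0)$ through new ports, and these leaves have level $0$. Define $G_\infty$ likewise with levels in $\mathbb Z$. Away from $\tilde o$ and its leaves, an agent senses exactly what it would sense in $H$. All degrees are assumed to be at most $\Delta$.

\begin{lem}\label{cover}
Fix a finite rule, and suppose that $H$ has more than $|S|$ edges outside a spanning tree. There are $g$ and $K$ such that every $G_N$ is connected and the following holds for every $\theta>0$ and all large $N$. Each recurrent class on $G_N$ that visits $\tilde o$ either is confined to the levels in $[-3K,3K]$ or spends a fraction at most $\theta$ of its time at $\tilde o$.
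\end{lem}

\begin{proof}
Consider the chain on $S\times V(H)$. Call a recurrent class \emph{live} if it visits $o$, and \emph{dead} otherwise. There are at most $|S|$ live classes. Set $g=0$ on a spanning tree. In each live class, the stationary mean of the increment $g$ is a linear form in the remaining values, with rational coefficients. Hence there is a nonzero integer solution $g$, with greatest common divisor $1$, for which all of these means vanish. Its values generate $\mathbb Z$, so every $G_N$ is connected.

There is a function $f$ on $S\times V(H)$ such that the level plus $f$ is a martingale until a dead class is entered. Indeed, the Poisson equation for $f$ is solvable on each live class because the mean increment is zero. After setting $f=0$ on the dead classes, it has a unique solution on the transient states. Let $K\ge1$ bound $|f|$ and $|g|$.

For $s\in S$, consider the excursion in $G_\infty$ from $(s,\tilde o)$ until the next visit to $\tilde o$. Call $s$ \emph{short} if this excursion almost surely stays in the levels $[-3K,3K]$, and \emph{long} otherwise. We show that the excursion of a long state has infinite mean duration.

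With positive probability, the excursion reaches some fixed state whose level exceeds $3K$ in absolute value. There, the martingale exceeds $2K$ in absolute value. For a large integer $j$, continue until the agent reaches $\tilde o$, enters a dead class, or reaches a level of absolute value at least $Kj$. Let $q_j$ be the probability that it does not stop at $\tilde o$, including the case that it never stops. The stopped martingale is bounded by $K(j+2)$ in absolute value, and by $K$ at $\tilde o$. Optional stopping gives
\[
2K\le K+q_jK(j+2),
\]
so $q_j\ge1/(j+2)$. On this event the excursion lasts at least $j$ steps. Summing over $j$ shows that the mean is infinite. The graphs $G_N$ and $G_\infty$ agree on neighborhoods of $\tilde o$ whose radius grows with $N$. Hence the mean duration of the excursion in $G_N$ tends to infinity.

Now let $N$ be large, take a recurrent class on $G_N$ that visits $\tilde o$, and observe its internal state at these visits. Excursions from short states have the same law as in $G_\infty$. If only short states occur, the class is confined. Otherwise, each short state of the class leads to a long one within $|S|$ transitions out of short states. The probabilities of those transitions do not depend on $N$. Thus the fraction of visits made in long states is bounded below uniformly in $N$ and in the class. The mean time between visits to $\tilde o$ therefore tends to infinity.
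\end{proof}

\begin{theorem}\label{imposs}
Let $m=\delta=1$. For every $\alpha\in(0,1)$, there is a $\Delta$ such that every finite rule has value less than $\alpha\phi^*$ on some connected graph of maximum degree at most $\Delta$, for some port numbering and starting node.
\end{theorem}

\begin{proof}
Let $\theta=\alpha/6$ and $J=\lfloor2/\alpha\rfloor+1$. Choose integers $0=k_0<\dots<k_J$ with $k_j+4\le\theta(k_{j+1}+4)$, and let $\Delta=k_J+3$. Suppose that a finite rule always has value at least $\alpha\phi^*$.

For $j=0,\dots,J$, we construct a connected triangle-free graph $H^j$ of maximum degree $k_j+3$, with more than $|S|$ edges outside a spanning tree. It comes with a starting node and a set $A^j$ of states, closed under the transitions of the chain, such that
\begin{enumerate}
\item $A^j$ is reached with probability at least $j\alpha/2$, and
\item some node $o_j$ of degree three carries no state of $A^j$.
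\end{enumerate}
For $j=J$, the first property is a contradiction. For $j=0$, take a large connected triangle-free cubic graph and $A^0=\emptyset$.

Given $H^j$, apply Lemma \ref{cover} with $H=H^j$, $o=o_j$, and $k=k_{j+1}$. Let $A'$ be the set of states on $G_N$ that project into $A^j$. It avoids all copies of $o_j$, so it is closed. Choose a time $t_0$ by which $A^j$ is reached with probability at least $j\alpha/2-\theta$. For large $N$, some copy of the starting node is at distance more than $t_0$ from $\tilde o$. From that copy, $A'$ is reached with probability at least $j\alpha/2-\theta$.

Let $A''$ be the union of the confined recurrent classes that visit $\tilde o$. It is closed and disjoint from $A'$. On $G_N$ we have $\phi^*=k_{j+1}+4$, and every node other than $\tilde o$ covers at most $k_j+4\le\theta\phi^*$ nodes. By Lemma \ref{cover}, every recurrent class outside $A''$ has average coverage at most $2\theta\phi^*$ when $N$ is large. Since the value is at least $\alpha\phi^*$, the set $A''$ is reached with probability at least $\alpha-2\theta$.

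Set $H^{j+1}=G_N$ and $A^{j+1}=A'\cup A''$. This set is reached with probability at least
\[
j\alpha/2+\alpha-3\theta=(j+1)\alpha/2 .
\]
Any copy of $o_j$ at a level outside $[-3K,3K]$ can serve as $o_{j+1}$. The graph $G_N$ is triangle-free, and it has at least as many edges outside a spanning tree as $H^j$. This completes the induction.
\end{proof}

Theorem \ref{imposs} shows that the density assumption in the second statement of Corollary \ref{uniform} cannot simply be removed. It does not show that the term $m\ln(33n/m)$ in (\ref{mean}) has the best possible form.

\section{Conclusion}\label{concl}

We showed that near-optimal graph coverage requires neither messages nor tuning to the network. With one presence bit and a fixed noise level, CAP keeps the limiting loss below an arbitrarily small fraction of the nodes, on all connected graphs and for all teams with $m\le n$. The proof rests on a limiting distribution that remains exact under overlapping tests. We also showed that finite rules cannot offer a purely multiplicative guarantee, even to a single agent.

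CAP establishes what is achievable in the limit, and it was not designed for speed. Its periods are exponential in the local ball sizes, and its analysis assumes error-free sensing and empty initial claims. We leave open whether the same guarantee is possible from arbitrary internal states, and whether CFCM has a uniform guarantee on graphs of bounded degree.

\end{document}
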